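# ON THE PREDICTION ERROR OF ADABOOST AFTER A PERFECT FIT, WITH EXPONENTIALLY MANY IRRELEVANT PREDICTORS

Claude

*Autonomous unpublished manuscript*

The prediction error of AdaBoost is often seen to keep falling after the training error has vanished. We prove that this happens, and find the exact rate, in a model with noisy labels, one informative predictor taking finitely many values, and $p$ independent irrelevant predictors. The sample size $n$ satisfies $n^{1/2+\varepsilon_0}\le\log p\le n^{1-\varepsilon_0}$, and the base learner searches exhaustively. We treat the unmodified algorithm when the irrelevant predictors are base hypotheses but their negations are not. With a small fixed shrinkage, the negations may be included.

The training and prediction errors converge to deterministic curves governed by a nonlinear diffusion. The unmodified algorithm first fits the sample at round $\{L\log\log n+O(1)\}\,n/\log p$, where $L$ is the limiting nearest neighbor error for the informative predictor. After $q\ge1$ times as many rounds, its excess over the Bayes error has exact order $(\log n)^{-q\Delta^2}(\log\log n)^{-1/2}$, where $\Delta$ measures the signal. Meanwhile the normalized margins do not change to first order. The results hold for a small multiple of $n\log n/\log p$ rounds.

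*Key words and phrases.* Boosting, learning curve, margin, nonlinear diffusion, overfit, perfect fit, prediction error, training error.

## 1. Introduction.

### 1.1. *Background and problems.*

AdaBoost [Freund and Schapire (1997)] builds a weighted vote of base hypotheses, one per round. Jiang (2002) showed that almost any base hypothesis space eventually fits the sample perfectly, and bounded the time this takes through the angular span. For fixed designs and for stumps on the line, he found that the resulting predictions are no better than those of the nearest neighbor rule.

His Section 8 identifies what that analysis leaves out. With high-dimensional predictors, the prediction error may go on decreasing after the perfect fit, which he calls a mystery. This raises three questions. *When does the perfect fit occur? How good is the vote at that time? What do the later rounds gain, and why?*

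The usual explanation is the margin bound of Schapire, Freund, Bartlett and Lee (1998). It was challenged by Breiman (1999) and has been refined many times [see, e.g., Koltchinskii and Panchenko (2005) and Høgsgaard (2026)]. An upper bound alone cannot show that an error decreases, however. One also needs to know that the error was large at the first perfect fit. A second explanation, due to Breiman (2001) and Wyner, Olson, Bleich and Mease (2017), is that AdaBoost settles into an equilibrium in which further rounds average out noise. This has rested mainly on experiments.

Other work concerns the two ends of the process. Consistency under early stopping was proved by Bartlett and Traskin (2007), and by Bühlmann (2006) for least squares boosting with exponentially many predictors. At the other end, Liang and Sur (2022), Chinot, Kuchelmeister, Löffler and van de Geer (2021) and Stojanovic, Donhauser and Yang (2024) study the maximum margin classifier, which boosting approaches when its steps are small. The preprint *Small steps or many trees?* (2026) gives a high-dimensional limit for a fixed number of rounds. For neural networks, improvement after a perfect fit was proved in a mixture model by Xu, Wang, Frei, Vardi and Hu (2024). We know of no earlier result that determines the prediction error of AdaBoost at its first perfect fit and afterwards.

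### 1.2. *Results and approaches.*

We answer the three questions in the model of Section 2. The base space consists of a few informative hypotheses and $p$ independent irrelevant ones, with $\log p$ between $n^{1/2+\varepsilon_0}$ and $n^{1-\varepsilon_0}$. This idealizes a base learner that can memorize part of the sample in every round, in the spirit of the random energy model of Derrida (1981).

Measure time by $s=t\log p/n$, where $t$ is the round. The following statements are for unmodified AdaBoost, without negations of the irrelevant hypotheses, and for $s$ up to a small multiple of $\log n$.

1. The training and prediction errors converge to deterministic functions of $s$ (Theorem 1).
2. The first perfect fit occurs at $s=L\log\log n+O(1)$ (Theorem 2).
3. For a fixed distribution and $s\ge1$, the excess prediction error has exact order $s^{-1/2}e^{-\Delta^2s/L}$ (Theorem 3). *After the perfect fit, it therefore falls from a power of $1/\log n$ to a power of $1/n$.*
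4. The weights reach a gamma equilibrium, and the normalized margins have settled before the perfect fit (Theorem 4).

Here $\Delta$ is the least nonzero distance of a conditional label probability from $1/2$. All four theorems are proved with a general shrinkage factor. They cover all decision stumps when that factor is small enough.

The best irrelevant hypothesis behaves like a vector of coin flips, slightly biased in favor of the heavy observations. Each training margin therefore diffuses with a restoring force. Section 3 studies this diffusion through an exact entropy identity. Section 4 shows that it describes boosting when the irrelevant hypotheses are redrawn in every round. Section 5 shows that AdaBoost, which redraws nothing, has asymptotically the same law. Sections 6 and 7 give the consequences for the training and prediction errors.

## 2. The model and the algorithm.

Let $X=(U,V_1,\dots,V_p)$ and $Y\in\{\pm1\}$. The variable $U$ takes values in a finite set $\mathcal U$. The $V_j$ are fair signs, independent of each other and of $(U,Y)$. We observe $n$ independent copies $(X_i,Y_i)$.

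A pair $k=(u,y)$ is called a *cell*, and $P_k$ denotes its probability. Put
$$\eta_u=P(Y=1\mid U=u),\qquad L=E\{2\eta_U(1-\eta_U)\},\qquad L^*=E\min(\eta_U,1-\eta_U).$$
Let $H_0$ be a negation closed space of sign-valued functions that spans all functions on $\mathcal U$. This is Jiang's condition of a nonzero angular span. The stumps on an ordered $\mathcal U$ are an example.

Throughout we assume the following, for fixed $b,\varepsilon_0>0$ and a fixed shrinkage factor $\nu$.

- (A1) $P_k\ge b$ for every cell. The law of $(U,Y)$ may depend on $n$ unless we call it fixed.
- (A2) $n^{1/2+\varepsilon_0}\le\log p\le n^{1-\varepsilon_0}$.
- (A3) Either (i) $H=H_0\cup\{V_1,\dots,V_p\}$ and $0<\nu\le1$, or (ii) $H=H_0\cup\{\pm V_1,\dots,\pm V_p\}$ and $0<\nu\le\nu_0$.

The constant $\nu_0>0$ depends only on $b$ and is defined after Proposition 1. We write $\langle\cdot\rangle$ for the average over the sample.

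**Algorithm AdaBoost.**

1. Set $F_0=0$.
2. For $t=0,1,\dots$:
   - a. Put $\Lambda_t=\langle e^{-YF_t}\rangle$ and $w_t(i)=e^{-Y_iF_t(X_i)}/\Lambda_t$.
   - b. Choose $h_t\in H$ to maximize the *edge* $\langle w_tYh\rangle$, breaking ties uniformly at random. Call the maximum $\gamma_t$.
   - c. Put $\alpha_t=\nu\operatorname{artanh}\gamma_t$ and $F_{t+1}=F_t+\alpha_th_t$.

The unmodified algorithm is the case $\nu=1$. The logarithm of the loss is convex along each step, so
$$\Lambda_{t+1}/\Lambda_t=\cosh\alpha_t-\gamma_t\sinh\alpha_t\le e^{-\nu\gamma_t^2/2}.\tag{2.1}$$
Since $H_0$ spans,
$$\max_{h\in H_0}\langle w_tYh\rangle\asymp\sum_u\big|\langle w_tY\,I\{U=u\}\rangle\big|.\tag{2.2}$$

A round is *informative* if $h_t\in H_0$, and is a *noise round* otherwise. Separating the two kinds of terms, write
$$Y_iF_t(X_i)=Y_ig_t(U_i)+N_t(i).$$
In cell $k=(u,y)$ we then have $w_t(i)=e^{A_t(k)-N_t(i)}$, where $A_t(k)=-yg_t(u)-\log\Lambda_t$. We also use
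$$\rho=\sqrt{\frac{2\log p}{n}},\qquad \beta=1-\frac\nu2,\qquad \kappa_t=\langle w_t^2\rangle,\qquad \tau_t=\frac1\nu\sum_{\text{noise rounds }r<t}\alpha_r^2 .$$

The training error is $\langle I\{YF_t\le0\}\rangle$. The prediction error is $R_t=P\{YF_t(X)\le0\mid F_t\}$.

Constants $c,C$ depend only on $b,\varepsilon_0,\nu$. "With high probability" means with probability tending to one. We follow the algorithm up to round
$$T=\lfloor c_0\,n\log n/\log p\rfloor,$$
where the constant $c_0>0$ is chosen in Section 4.

## 3. A nonlinear diffusion for the margins.

Let $B$ be a Brownian motion with variance $\nu$ per unit time. Given positive functions $\theta_k(\tau)$, let $N_k$ solve
$$dN_k=\theta_ke^{-N_k}\,d\tau+dB,\qquad N_k(0)=0.$$
The solution is explicit:
$$e^{N_k(\tau)}=e^{B(\tau)}\Big\{1+\int_0^\tau\theta_k(r)e^{-B(r)}dr\Big\}.\tag{3.1}$$
In particular $N_k\ge B$. With $x_k=P_kEe^{-N_k}$, define at each time
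$$\begin{aligned}g(u)&=\tfrac12\log\frac{x_{u,+}}{x_{u,-}},&\Lambda&=2\sum_u\sqrt{x_{u,+}x_{u,-}},\\ A_k&=-yg(u)-\log\Lambda,&\kappa&=\sum_kP_ke^{2A_k}Ee^{-2N_k}.\end{aligned}\tag{3.2}$$
Put $w_k=e^{A_k-N_k}$ and $\mu_k=P_kEw_k$. Then $\sum_k\mu_k=1$, $\mu_{u,+}=\mu_{u,-}$ and $\kappa\ge1$. The limit of AdaBoost will be given by the equation
$$\theta_k=e^{A_k}/\kappa,\tag{3.3}$$
which says that the drift of $N_k$ is $w_k/\kappa$.

LEMMA 1 (Existence). *Equation* (3.3) *has a unique continuous solution on $[0,\infty)$. It satisfies $|\log\theta_k(\tau)|\le C(1+\tau)$ and $\Lambda(\tau)=\Lambda(0)e^{-\beta\tau}$, where $C$ depends only on $b$.*

PROOF. The logarithm of the right side of (3.3) is a Lipschitz function of the numbers $\log Ee^{-lN_k}$, $l=1,2$. Let $\tilde\theta$ be a second input, with solutions $\tilde N_k$, and suppose that $D=\max_k|\log\tilde\theta_k-\log\theta_k|\le1$. By (3.1),
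$$|\tilde N_k(\tau)-N_k(\tau)|\le\min\Big\{\sup_{r<\tau}D(r),\ C\int_0^\tau D(r)\theta_k(r)e^{-N_k(r)}dr\Big\}.\tag{3.4}$$
Since $N_k\ge B$, the fixed point map is a contraction on short intervals.

Any solution satisfies $EN_k(\tau)=\int_0^\tau Ew_k/\kappa\le\tau/b$. Together with Jensen's inequality and $N_k\ge B$, this gives $|\log Ee^{-lN_k}|\le C\tau$. The bound on $\theta$ and global existence follow.

For any input, Itô's formula gives
$$\frac d{d\tau}\log Ee^{-lN_k}=\frac{l^2\nu}2-l\theta_k\frac{Ee^{-(l+1)N_k}}{Ee^{-lN_k}}.\tag{3.5}$$
Hence $(\log\Lambda)'=\sum_k\mu_k(\log x_k)'=\nu/2-1$. □

From now on $\theta$ is this solution. Put $a_{u,+}=2(1-\eta_u)$ and $a_{u,-}=2\eta_u$. Then $P_{u,+}a_{u,+}=P_{u,-}a_{u,-}$, and
$$\sum_kP_ka_k=\sum_kP_ka_k^2=2L,\qquad\sum_ka_k\mu_k=1.\tag{3.6}$$

PROPOSITION 1 (Long time behavior). *For all $\tau\ge0$, with constants that depend only on $b$,*
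$$\int_0^\tau\frac{dr}{\kappa(r)}=2\beta L\tau+O(1),\qquad g(u)=\beta(2\eta_u-1)\tau+O(1),\qquad A_k=\beta a_k\tau+O(1).$$
*Moreover $E|\log w_k|\le C$, $Ew_k\ge c$, and $Ew_k^l\le C_l$ for every $l\ge1$.*

PROOF. On bounded time intervals this follows from the proof of Lemma 1. For $\tau\ge1$, let $f_k$ be the density of $N_k(\tau)$, and put $\psi_k=(f_k'/f_k)(N_k)$. Girsanov's theorem gives $\nu\int f_k\log f_k\le C$ at $\tau=1$.

We use the entropy production formula [see Föllmer (1986)]. Consider a diffusion with variance rate $\nu$ and drift $v$, where $E\int v^2<\infty$, started from a law of finite entropy and variance. Then $E\psi^2$ is locally integrable in time, and
$$\frac d{d\tau}\int f\log f=-\frac\nu2E\psi^2+E(v\psi).$$
Here $v=w_k/\kappa$. Integration by parts gives $E(w_k\psi_k)=Ew_k$ and $E\psi_k=0$.

By (3.6) and Lemma 1,
$$\sum_kP_ka_kE\log w_k=2\beta L\tau-\int_0^\tau\frac{dr}{\kappa(r)}-2L\log\Lambda(0).\tag{3.7}$$
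Define
$$\mathcal E=\sum_kP_k\Big\{\nu\int f_k\log f_k-2\beta a_kE\log w_k\Big\}.$$
Using $\nu+2\beta=2$, and then (3.6), we obtain
$$\mathcal E'=-\frac{\nu^2}2\sum_kP_kE\psi_k^2+\frac2\kappa-4\beta^2L=-\frac12\sum_kP_kE\Big(\nu\psi_k-\frac{2w_k}\kappa+2\beta a_k\Big)^2.\tag{3.8}$$
Thus $\mathcal E\le C$.

Comparison with a Laplace density gives $\int f_k\log f_k\ge\log(b/2)-bE|\log w_k|$. Also $-E\log w_k\ge E|\log w_k|-2/b$ and $2\beta a_k\ge2b$. Therefore
$$\mathcal E\ge b\sum_kP_kE|\log w_k|-C.$$
This bounds $E|\log w_k|$. Jensen's inequality gives $Ew_k\ge c$, and (3.7) gives the estimate of $\int1/\kappa$.

Because $\mu_{u,+}=\mu_{u,-}$ at all times, $\eta_uEN_{u,+}=(1-\eta_u)EN_{u,-}$. Now $EN_k=A_k+O(1)$ and $A_{u,+}+A_{u,-}=2\beta\tau+O(1)$. Solving these relations gives the estimates of $A_k$ and $g$.

Finally, (3.1) and (3.3) give
$$\frac1{w_k(\tau)}=e^{B(\tau)-A_k(\tau)}+\int_0^\tau e^{B(\tau)-B(r)-A_k(\tau)+A_k(r)}\frac{dr}{\kappa(r)}.\tag{3.9}$$
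For a suitable $C$ and all $\tau\ge C$, the integral of $1/\kappa$ over $[\tau-C,\tau]$ is at least one. Hence
$$w_k(\tau)\le C\exp\Big\{\max_{\tau-C\le r\le\tau}|B(\tau)-B(r)|\Big\},$$
which bounds the moments. □

In particular $1\le\kappa\le K$, where $K$ depends only on $b$. We set $\nu_0=1/(2\sqrt K)$.

LEMMA 2 (Stability). *Suppose that a step function $\tilde\theta$ satisfies* (3.3) *on $[0,\tau)$ up to a factor $e^{\pm\zeta}$. Then $|\log\tilde\theta_k-\log\theta_k|\le\zeta e^{C\tau}$ there, provided this bound is less than one.*

PROOF. As long as $D\le1$, (3.4) and Proposition 1 bound the change in $\log Ee^{-lN_k(\tau)}$ by
$$C\int_0^\tau D(r)\frac{E\{w_k(\tau)^lw_k(r)\}}{Ew_k(\tau)^l}\,dr\le C\int_0^\tau D .$$
So $D(\tau)\le\zeta+C\int_0^\tau D$, and Gronwall's inequality applies. □

LEMMA 3 (Heavy observations). *For each $\tau_0>0$ there is a constant $C'$ such that $P\{w_k(\tau)\ge W\}\ge e^{-C'W}$ for all $\tau\ge\tau_0$ and $W\ge1$.*

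PROOF. Let $\hat B(r)=B(\tau)-B(\tau-r)$. Consider the event that
$$|\hat B(r)+2\log(1+Wr)|\le C+\beta a_kr\qquad\text{for all }r\le\tau.$$
Without the logarithmic shift, this event is symmetric and has probability at least $1/2$ for large $C$. The shift has squared Cameron–Martin norm at most $4W/\nu$. The event therefore has probability at least $\frac12e^{-2W/\nu}$.

On this event, (3.9) and Proposition 1 give
$$\frac1{w_k(\tau)}\le\frac C{(1+W\tau)^2}+C\int_0^\infty\frac{dr}{(1+Wr)^2}\le\frac{C'}W.$$
Rescaling $W$ finishes the proof. □

PROPOSITION 2 (Equilibrium). *For a fixed law of $(U,Y)$, as $\tau\to\infty$, we have $\kappa\to1/(2\beta L)$. The law of $w_k$ tends to the gamma law with shape $2\beta a_k/\nu$ and rate $4\beta L/\nu$.*

PROOF. Since $\mathcal E$ is bounded below, the right side of (3.8) is integrable over $[1,\infty)$. By Jensen's inequality, so is $(1/\kappa-2\beta L)^2$.

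The $k$th expectation in (3.8) is $\nu^2$ times a relative Fisher information. The reference law of $N_k$ is the one that makes $w_k$ gamma with shape $2\beta a_k/\nu$ and rate $2/(\nu\kappa)$. It is a translate of a fixed log-concave law, and so satisfies a Poincaré inequality with a fixed constant. Apply this inequality to the square root of the likelihood ratio. It shows that the squared total variation distance from the reference law is integrable in $\tau$.

By (3.5) and Proposition 1, $\kappa$ and $A_k$ have bounded derivatives. The law of $\log w_k$ is therefore uniformly continuous in $\tau$ in the Lévy metric. Integrability and uniform continuity give both limits. □

For a fixed exponential input $\theta_k$, the gamma limit in (3.9) is the identity of Dufresne (1990). The role of (3.8) is to control the feedback through $\kappa$ and $g$.

## 4. Boosting with fresh hypotheses.

Condition on the pairs $(U_i,Y_i)$. We may assume that each cell frequency is within $n^{-1/3}$ of $P_k$. The vectors $(Y_iV_{ij})_{i\le n}$, $j\le p$, are independent and uniform on $\{\pm1\}^n$.

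In the *fresh process*, these $p$ vectors are redrawn in every round. They are the *candidates*, together with their negations in case (A3)(ii). Let $\xi_t$ be the best candidate in round $t$. Let $\chi_t$ be 1 if it is chosen and 0 otherwise.

We fix a small $\varepsilon>0$, then a much smaller $c_1>0$, and put $c_0=c_1/(3K)$. We write $x\prec y$ if $x\le n^{C\varepsilon}y$ for large $n$, where $C$ does not depend on $\varepsilon$. The letter $\delta$ denotes a positive exponent depending only on $\varepsilon_0$, which may decrease from line to line. We take $\varepsilon$ so small that factors $n^{C\varepsilon}$ are absorbed by $n^{-\delta}$. Note that $T\prec\rho^{-2}$.

The state at round $t$ is *regular* if
$$\max_k|A_t(k)|\le\varepsilon\log n,\qquad\min_iN_t(i)\ge-\varepsilon\log n,\qquad\tau_t\le c_1\log n.$$
In a regular state $w_t(i)\le n^{2\varepsilon}$. Put $S_t(\xi)=\sum_iw_t(i)\xi(i)$, and
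$$m(\lambda)=\sum_iw_t(i)\tanh\{\lambda w_t(i)\},\qquad I(\lambda)=\lambda m(\lambda)-\sum_i\log\cosh\{\lambda w_t(i)\}.$$
Let $\lambda_t>0$ solve $I(\lambda_t)=\log p$. Write $m_t=m(\lambda_t)$ and $z_t=\lambda_tw_t$. Taylor expansion gives
$$\lambda_t=\rho\kappa_t^{-1/2}\{1+O(n^{-\delta})\},\qquad m_t/n=\rho\kappa_t^{1/2}\{1+O(n^{-\delta})\}.\tag{4.1}$$

LEMMA 4 (One round). *In a regular state, the following hold conditionally on the past.*

(i) *With probability at least $1-3n^{-3}$, the vector $\xi=\xi_t$ satisfies*
$$\lambda_t|S_t(\xi)-m_t|\le3\log n.\tag{4.2}$$

(ii) *For every $\xi$ satisfying* (4.2),
$$P(\xi_t=\xi)\le2n^3\prod_i\tfrac12\{1+\xi(i)\tanh z_t(i)\}.$$

(iii) *We have $E\{\chi_t\xi_t(i)\}\ge0$. If $w_t(i)\ge C\langle w_t^3\rangle/\kappa_t$, then*
$$E\{\chi_t\xi_t(i)\}\ge c\,z_t(i)(E\chi_t-1/p).$$

The proof is in the Appendix.

We stop the process at round $T$ or at the first irregular state. We also abandon it at the first failure of (4.2), which has probability $o(1)$. The coefficient $\bar\alpha_t=\nu\operatorname{artanh}(m_t/n)$ is determined by the past. By (4.2),
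$$\sum_t\chi_t|\alpha_t-\bar\alpha_t|\prec(n\rho^3)^{-1}\le n^{-1/4}.\tag{4.3}$$
Let $\bar N_t$ and $\bar\tau_t$ be $N_t$ and $\tau_t$ computed with $\bar\alpha$ in place of $\alpha$.

LEMMA 5 (Lower bound). *With high probability, $\min_iN_t(i)\ge-\varepsilon\log n$ up to and including the stopping time.*

PROOF. By Lemma 4(iii), $\exp\{-\zeta\bar N_t(i)-\zeta^2\nu\bar\tau_t/2\}$ is a supermartingale for every $\zeta>0$. Also $\bar\tau_t\le2c_1\log n$. So $\bar N_t(i)$ falls below $-\frac12\varepsilon\log n$ with probability at most $n^{-\varepsilon^2/(16c_1)}\le n^{-2}$. Sum over $i$ and use (4.3). □

We next make the observations independent. A *schedule* of length $t$ lists the values $(A_r,\lambda_r)_{r\le t}$ and $(\chi_r\alpha_r)_{r<t}$ of a possible run, rounded to multiples of $n^{-10}$. If the last state is irregular, we enter $A_t=0$ and $\lambda_t=\rho$. There are at most $n^{CT}$ schedules. Rounding changes $N_t$ and $\tau_t$ by $O(n^{-9})$, which we suppress in the notation.

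A schedule and a cell $k$ define a Markov chain for a single observation:
$$N_{r+1}=N_r+\chi_r\alpha_r\xi_r,\qquad E(\xi_r\mid\text{past})=\tanh z_r,$$
where $N_0=0$, $\xi_r=\pm1$, $w_r=e^{A_r(k)-N_r}$ and $z_r=\lambda_rw_r$. They also define a step function $\tilde\theta_k$. For each noise round $r$, it equals $\nu\lambda_re^{A_r(k)}/\alpha_r$ on $[\tau_r,\tau_{r+1})$. Let $\tilde N_k$ be the corresponding solution (3.1).

LEMMA 6 (One observation). *The following hold uniformly over schedules and cells.*

(i) *There is a coupling under which $|N_t-\tilde N_k(\tau_t)|\le n^{-\delta}$ and $\max_re^{|N_r|}\prec1$, except with probability $n^{-10}$. The first eight moments of $e^{-N_t}$ and $e^{-\tilde N_k(\tau_t)}$ are $\prec1$, and $P(N_t<-\varepsilon\log n)\le n^{-10}$.*

(ii) *For every noise round $r<t$,*
$$-\{1+o(1)\}\,\alpha_rEw_t\le E\{w_t(\xi_r-\tanh z_r)\}\le-\rho\,n^{-C\varepsilon}.$$

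This proof is also in the Appendix.

LEMMA 7 (Averaging). *Attach to each schedule at most $n^C$ functions $f$ of the path of one observation, with $|f|\prec1$. With high probability, the following holds at all times up to and including the stopping time. Every cell average of every function attached to the realized schedule is within $\rho n^{-\delta}$ of its expectation under the corresponding chain.*

PROOF. Fix a schedule and run $n$ independent chains. By Hoeffding's inequality, all the deviations are $\prec\sqrt{T/n}$, except with probability $\exp(-T\log^2n)$. By (A2),
$$\sqrt{T/n}\prec(\log p)^{-1/2}\le\rho n^{-\varepsilon_0}.$$

Now consider the probability that the fresh process produces given vectors $\xi_0,\dots,\xi_{t-1}$ together with this schedule. By Lemma 4(ii), it is at most $n^{CT}$ times the probability of those vectors under the independent chains. The factor also covers the rounding and the possible choices from $H_0$. A union bound over schedules completes the proof. □

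PROPOSITION 3 (Tracking the diffusion). *With high probability, the fresh process is regular through round $T$, and its first noise round $t_0$ is at most $C\log n$. Moreover, the following hold uniformly for $t_0\le t\le T$.*

(a) *The quantities $g_t$ and $\log\Lambda_t$, and the cell averages of $w_t^l$ for $l\le3$, are within $O(n^{-\delta})$ of their counterparts in Section* 3 *at time $\tau_t$. The empirical law of $N_t$ in cell $k$ is within Lévy distance $O(n^{-\delta})$ of the law of $N_k(\tau_t)$.*

(b) *The informative rounds after $t_0$ satisfy $\sum\gamma_r^2=O(n^{-\delta})$, and*
$$\nu\rho^2t=\int_0^{\tau_t}\frac{dr}{\kappa(r)}+O(n^{-\delta}).$$

PROOF. We first argue up to the stopping time. Apply Lemma 7 to $\min(e^{-lN_t},n^{3\varepsilon})$, $l\le3$, and to the indicators of $N_t\le j/n$, $|j|\le n^2$. By Lemmas 5 and 6(i), the cell averages of $e^{-lN_t}$ equal
$$Ee^{-l\tilde N_k(\tau_t)}\{1+O(n^{-\delta})\}.$$
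Likewise, the empirical laws are within Lévy distance $O(n^{-\delta})$ of the laws of $\tilde N_k(\tau_t)$.

At a noise round, no member of $H_0$ has edge above $\gamma_t\prec\rho$. By (2.2), the shares of total weight held by the cells $(u,+)$ and $(u,-)$ differ by $\prec\rho$. Each share is at least $n^{-C\varepsilon}$. Hence $g_t$, $\log\Lambda_t$ and $\log\kappa_t$ agree with (3.2), evaluated for $\tilde N$, up to $O(n^{-\delta})$.

By (4.1) and (4.2), $\nu\lambda_t/\alpha_t=\{1+O(n^{-\delta})\}/\kappa_t$. So $\tilde\theta$ satisfies (3.3) up to a factor $1+O(n^{-\delta})$ at the start of each step. By (3.5), it does so throughout the step. Lemma 2 applies, because $e^{C\tau_t}\prec1$. By (3.4), we may therefore replace $\tilde N_k$ by $N_k$ in the preceding estimates.

It remains to control $g_t$ in the other rounds. Let $g_t^*$ minimize the loss for the given $N_t$, and let $\Lambda_t^*$ be the minimum. These are given by (3.2) with empirical averages, so $g_t^*$ and $\log\Lambda_t^*$ satisfy (a). The ratio $\Lambda_t/\Lambda_t^*$ is an average of the numbers $\cosh\{g_t(u)-g_t^*(u)\}$, with weights bounded below by Proposition 1.

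This ratio is $1+O(n^{-\delta})$ at a noise round, and that round multiplies it by at most $e^{2\alpha_t}$. Informative rounds decrease it. This proves (a).

Before $t_0$ we have $N_t=0$ and $\Lambda_t\le1$, so $g_t$ is bounded. The same expression for the ratio and (2.2) give $\log(\Lambda_t/\Lambda_t^*)\le C\gamma_t^2$. By (2.1), this logarithm decreases geometrically and is at least $\nu\gamma_t^2/2$. Every round has $\gamma_t\ge\rho/2$, so $t_0\le C\log n$.

By (2.1), a noise round lowers $\log\Lambda_t$ by $\beta(\tau_{t+1}-\tau_t)\{1+O(n^{-\delta})\}$. By (a) and Lemma 1, the total decrease since $t_0$ is $\beta\tau_t+O(n^{-\delta})$. The informative rounds thus have $\sum\gamma_r^2=O(n^{-\delta})$, and there are $O(n^{-\delta}\rho^{-2})$ of them. Each noise round has
$$\tau_{t+1}-\tau_t=\nu\rho^2\kappa(\tau_t)\{1+O(n^{-\delta})\}.$$
Summing proves (b).

Finally, (b) gives $\tau_t\le3Kc_0\log n=c_1\log n$. Part (a) and Proposition 1 give $|A_t(k)|\le2\tau_t+C$. With Lemma 5, this shows that the state at the stopping time is regular. The stopping time is therefore $T$. □

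A perfect fit depends on the worst observation, so averages are not enough.

LEMMA 8 (Largest weight). *With high probability, $w_t(i)\le C\log n$ for all $i$ and all $t\le T$.*

PROOF. For $i$ in cell $k$, put $x_t=\exp\{\beta a_k\bar\tau_t-\bar N_t(i)\}$. By (4.3) and Propositions 1 and 3, with high probability $w_t(i)\asymp x_t$ and $\langle w_t^3\rangle\le C$ throughout. Stop the process if either bound fails.

Let $G_t=e^{\zeta x_t}$ for a small constant $\zeta$. Since $\bar\alpha_t\asymp\rho$ and $\rho x_t=o(1)$, Taylor expansion gives
$$G_{t+1}/G_t\le1+\chi_t\big\{-\zeta x_t\bar\alpha_t\xi_t(i)+C\rho^2(\zeta x_t+\zeta^2x_t^2)\big\}.$$

If $x_t$ exceeds a large constant, Lemma 4(iii) bounds the conditional mean of the linear term by $-c\zeta\rho^2x_t^2(E\chi_t-1/p)$. For small $\zeta$ this dominates the other terms, and the conditional mean of the ratio is at most $1+1/p$. For smaller $x_t$, the conditional mean of $G_{t+1}-G_t$ is at most $C\rho^2$.

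Hence $EG_t\le C(1+T\rho^2)\le C\log n$. Apply Markov's inequality and sum over $i$ and $t$. □

## 5. From fresh hypotheses to AdaBoost.

AdaBoost sees the same $p$ vectors in every round. Two things could distinguish it from the fresh process. An old choice could win again, or a new choice could have been ruled out by an earlier round. We exclude both.

Implement the tie rule by giving every hypothesis an independent uniform mark in each round. The *record* of a run lists the winner of each round and its mark. A winner is entered as a member of $H_0$ or as a vector in $\{\pm1\}^n$. The record determines all the weights.

PROPOSITION 4 (Equivalence). *Over the first $T$ rounds, the total variation distance between the records of AdaBoost and of the fresh process tends to zero. With high probability, AdaBoost uses no irrelevant predictor twice.*

PROOF. Call a record *proper* if every chosen vector has a strictly smaller edge than the winner in every other round. In case (A3)(ii), require the same of its negation. We first show that the fresh record is proper with high probability.

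*Later rounds.* Let $r<t$, where $r$ is a noise round. Decompose
$$\langle w_t\xi_r\rangle=\langle w_t\tanh z_r\rangle+\langle w_t(\xi_r-\tanh z_r)\rangle.$$
The first term is nonnegative. By Cauchy–Schwarz and (4.1), it is at most $\rho\sqrt{\kappa_t}\{1+O(n^{-\delta})\}$. The second is at most $-\rho n^{-C\varepsilon}$, by Lemmas 6 and 7 with $w_t$ truncated at $n^{3\varepsilon}$. Since $\gamma_t\ge\rho\sqrt{\kappa_t}\{1-O(n^{-\delta})\}$, the vector $\xi_r$ loses in round $t$.

In case (A3)(ii), the other inequality of Lemma 6(ii) gives
$$-\langle w_t\xi_r\rangle\le\{1+o(1)\}\alpha_r\le\{1+o(1)\}\nu_0\sqrt K\,\rho<\gamma_t.$$
So $-\xi_r$ loses too.

*Separation of the weights.* We claim that, with high probability,
$$\sum_i\{z_t(i)-z_r(i)\}^2\ge n^\delta\qquad\text{for all }r<t\le T.\tag{5.1}$$

Suppose first that $[r,t)$ contains a noise round, and let $l$ be the last one. In the chain of one observation, the two outcomes of $\xi_l$ give values of $\log(z_t/z_r)$ that differ by $2\alpha_l$. So $|\log(z_t/z_r)|\ge c\rho$ with probability at least $1/5$.

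Suppose instead that all rounds in $[r,t)$ are informative. By (2.1), (2.2) and convexity of the loss,
$$c\gamma_r^2\le1-\Lambda_t/\Lambda_r\le C\gamma_r\max_u|g_t(u)-g_r(u)|.$$
Then $|\log(z_t/z_r)|\ge c\rho$ throughout one of the two cells belonging to the maximizing $u$.

In both cases, Lemma 6(i) shows that $\min\{1,(z_t-z_r)^2/\rho^4\}$ has expectation at least $n^{-C\varepsilon}$ in some cell. Lemma 7 now gives (5.1), because $n\rho^4\ge n^{2\varepsilon_0}$.

*Earlier rounds.* Condition on the past at round $t$, and suppose that (5.1) holds for a given $r<t$. For a uniform $\xi$, apply Markov's inequality to $\exp\{\sum_i\xi(i)(z_r(i)+z_t(i))/2\}$. Use $I(\lambda)=\log p$ in both rounds, and the strong convexity of $\log\cosh$ near zero. This gives
$$P\big[\lambda_l\{S_l(\xi)-m_l\}\ge-3\log n\ \text{ for }l=r,t\big]\le n^3p^{-1}\exp(-cn^\delta).$$
The same bound holds with $S_r(-\xi)$ in place of $S_r(\xi)$, since $z_t+z_r\ge|z_t-z_r|$. Sum over candidates and pairs of rounds, and use (4.2). With high probability, $\pm\xi_t$ lose in all earlier rounds. The record is therefore proper.

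*Comparison of likelihoods.* Fix a proper record with $k$ noise rounds that arises from a regular run satisfying (4.2). Let $q_t$ be the probability that a uniform vector, or its negation when allowed, beats the recorded winner of round $t$. By (4.2) and Chernoff's bound, $q_t\le2n^3/p$.

The two likelihoods share the factors that come from $H_0$ and from the values of the chosen vectors. Apart from these factors, the fresh likelihood is at most
$$p^k\prod_t(1-q_t)^{p-1}.$$
AdaBoost produces the record whenever the chosen vectors occupy $k$ distinct coordinates and all other coordinates always lose. Apart from the same factors, this has likelihood at least
$$(p-k)^k\Big(1-\sum_tq_t\Big)^p.$$
The ratio is at least $1-n^C/p$. Both assertions follow. □

The conclusions of Proposition 3 and Lemma 8 concern only the record. *They therefore hold for AdaBoost itself.*

## 6. Learning curves and the time of the perfect fit.

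Put $s=t\log p/n$, and define $\tau(s)$ by
$$\int_0^{\tau(s)}\frac{dr}{\kappa(r)}=2\nu s.$$
Propositions 1 and 3 give, with high probability and uniformly for $t\le T$,
$$\tau_t=\tau(s)+O(n^{-\delta}),\qquad\beta\tau(s)=\nu s/L+O(1).\tag{6.1}$$
Let $\Phi$ be the standard normal distribution function.

THEOREM 1 (Learning curves). *Assume* (A1)–(A3), *with a fixed law of $(U,Y)$. If $t\log p/n\to s\in(0,\infty)$, then the training error and the prediction error converge in probability to*
$$\sum_{u,y}P_{u,y}\,P\{yg(u)+N_{u,y}\le0\}\qquad\text{and}\qquad\sum_{u,y}P_{u,y}\,\Phi\Big(-\frac{yg(u)}{\sqrt{\nu\tau}}\Big),$$
*respectively. Both expressions are evaluated at $\tau=\tau(s)$.*

PROOF. The first limit follows from Proposition 3, since $N_k(\tau)$ has a density.

For the second, Proposition 4 shows that the noise rounds use distinct predictors. At a new point, $F_t(X)-g_t(U)$ is therefore a sum of independent signs, independent of $(U,Y)$. Its variance is $\nu\tau_t$, and its coefficients are $O(\rho)$. The Berry–Esseen theorem gives
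$$P\{F_t(X)>0\mid U=u,F_t\}=\Phi\big\{g_t(u)/\sqrt{\nu\tau_t}\big\}+O(\rho),\tag{6.2}$$
uniformly for $t\le T$ with $s$ bounded away from zero. The same holds with a weak inequality. Apply Proposition 3 again. □

Let $t_{\rm fit}$ be the first $t$ at which the training error is zero.

THEOREM 2 (Time of the perfect fit). *Assume* (A1)–(A3). *There is a constant $C$ such that, with high probability,*
$$\Big|\frac{t_{\rm fit}\log p}n-\frac L\nu\log\log n\Big|\le C.$$
*On the same event, the training error is zero at every $t\le T$ with $s\ge(L/\nu)\log\log n+C$.*

PROOF. By Lemmas 1 and 8, Proposition 3 and (6.1),
$$Y_iF_t(X_i)=-\log\Lambda_t-\log w_t(i)\ge\nu s/L-\log\log n-C.$$
This proves the upper bound and the last assertion.

For the lower bound, first let $t=\lfloor bn/(8\log p)\rfloor$. A perfect fit by this round requires a linear combination of $t$ irrelevant vectors that is positive throughout some cell. In the coordinates of that cell, the span of $t$ given vectors meets at most $2n^t$ open orthants. By symmetry, it meets the positive orthant with probability at most $2n^t2^{-bn/2}$. The sum over cells and over at most $p^t$ sets of vectors tends to zero.

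Now let $s\ge b/8$. In the diffusion, $yg(u)+N_k\le-1$ exactly when $w_k\ge e/\Lambda$. By Lemma 3 and Proposition 3, the training error within a cell is at least
$$\exp(-Ce^{\nu s/L})-O(n^{-\delta}).$$
This is positive for all $s\le(L/\nu)\log\log n-C'$, if $C'$ is large enough. □

REMARK 1. (a) The estimate (2.1) guarantees a perfect fit only when $s$ is of order $\log n$. The same estimate underlies the upper bound in Proposition 7 of Jiang (2002), which covers all labelings. It allows one observation to carry all the weight. Here no observation carries more than $C\log n$ times the average weight, so $\log\log n$ replaces $\log n$.

(b) The nearest neighbor error $L$ is the limiting prediction error in Jiang's Proposition 5. In the present model it is instead the constant in the time needed to fit the noise.

## 7. The prediction error after a perfect fit.

THEOREM 3 (Prediction error). *Assume* (A1)–(A3). *With high probability, uniformly over $u$ and over $t\le T$ with $s\ge1$,*
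$$P\{F_t(X)>0\mid U=u,F_t\}=\Phi\bigg\{\Big(\eta_u-\frac12\Big)\sqrt{\frac{2(2-\nu)s}L}+O(s^{-1/2})\bigg\}.\tag{7.1}$$
*Suppose in addition that the law of $(U,Y)$ is fixed and that $\eta$ is not identically $1/2$. Let $\Delta$ be the smallest nonzero value of $|\eta_u-1/2|$. Then, in the same range,*
$$R_t-L^*\asymp s^{-1/2}\exp\{-(2-\nu)\Delta^2s/L\}.\tag{7.2}$$
*In particular, for every fixed $q\ge1$,*
$$R_{\lfloor qt_{\rm fit}\rfloor}-L^*\asymp(\log n)^{-q(2-\nu)\Delta^2/\nu}(\log\log n)^{-1/2},\tag{7.3}$$
*whereas $R_T-L^*\le n^{-c\Delta^2}$. The constants in* (7.2) *and* (7.3) *may also depend on $\Delta$ and $q$.*

PROOF. Propositions 1 and 3 give
$$g_t(u)=\beta(2\eta_u-1)\tau_t+O(1).$$
Insert this and (6.1) into (6.2). Since $\tau_t\le c_1\log n$, the normal density near the argument of $\Phi$ is at least $n^{-\varepsilon}$. The additive error $O(\rho)$ can therefore be absorbed into the argument. This proves (7.1), and also its version with a weak inequality.

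Up to $O(\rho)$ for ties, $R_t-L^*$ is the sum over $u$ of $P(U=u)|2\eta_u-1|$ times the conditional probability of disagreeing with the Bayes rule. The estimate $\Phi(-x)\asymp(1+x)^{-1}e^{-x^2/2}$ for $x\ge0$ gives (7.2). Theorem 2 then gives (7.3). Taking $t=T$ gives the last bound. □

For unmodified AdaBoost, doubling the number of rounds at the perfect fit thus squares the excess error, apart from a factor of order $(\log\log n)^{1/2}$. With a weak signal, the change is larger still.

COROLLARY 1 (From chance to the Bayes rule). *Assume* (A1)–(A3), *and suppose that for every $u$,*
$$(\eta_u-\tfrac12)^2\log\log n\to0,\qquad(\eta_u-\tfrac12)^2\log n\to\infty.$$
*At round $t_{\rm fit}$, the probability that the vote agrees with the Bayes rule at a new point tends to $1/2$. At round $T$ it tends to $1$. Both limits hold in probability, and with high probability both votes fit the sample perfectly.*

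PROOF. Insert the two values of $s$ into (7.1), using Theorem 2. □

It is natural to ask whether this improvement comes from growing margins.

THEOREM 4 (Weights and margins). *Assume* (A1)–(A3), *with a fixed law of $(U,Y)$. Let $t\le T$ be any rounds, possibly random, with $s\to\infty$ in probability. Then the empirical law of the weights in cell $k$ converges in probability to the gamma law of Proposition* 2. *Moreover, with high probability, all but a vanishing fraction of the observations satisfy*
$$\frac{Y_iF_t(X_i)}{\sum_{r<t}\alpha_r}=\{1+o(1)\}\sqrt{\frac{\beta\log p}{Ln}}.$$

PROOF. The first assertion follows from Propositions 2 and 3. It implies that $\log w_t(i)=o(s)$ for all but a vanishing fraction of the observations. For these,
$$Y_iF_t(X_i)\sim\nu s/L=\nu t\rho^2/(2L).$$

By Propositions 2 and 3, the noise rounds contribute $\{1+o(1)\}\nu t\rho(2\beta L)^{-1/2}$ to $\sum\alpha_r$. The rounds before $t_0$ contribute $O(\log n)$. By Proposition 3(b) and $\gamma_r\ge\rho/2$, the other informative rounds contribute $O(n^{-\delta}/\rho)$. Both contributions are negligible, and division gives the result. □

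REMARK 2. (a) To first order, the normalized margins at $t_{\rm fit}$ are the same as those at $T$. At their common value $\vartheta$, the complexity term $\log|H|/(n\vartheta^2)$ of the margin bounds tends to $L/\beta$ rather than to zero. Those bounds therefore do not detect the decrease in (7.3).

(b) The decrease comes from averaging. At a new point, the informative part of the vote grows like $\tau$. The part that memorizes the sample is a random walk of size $\sqrt\tau$. Together with the equilibrium of the weights, this proves, in the present model, the picture proposed by Breiman (2001) and by Wyner, Olson, Bleich and Mease (2017).

(c) Unless $\eta$ is identically $1/2$, the limiting prediction curve in Theorem 1 is not monotone. It tends to $L^*$ as $s\downarrow0$, because $g(u)$ starts at half the log odds. It exceeds $L^*$ for every $s>0$, and returns to $L^*$ as $s\to\infty$. AdaBoost first overfits and then recovers, without any change in the algorithm.

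## 8. Conclusions.

Under (A1)–(A3), the three questions of the Introduction have explicit answers. The perfect fit occurs at about $(L/\nu)\,n\log\log n/\log p$ rounds. For a fixed distribution with a nonzero signal, the excess error is then still a power of $1/\log n$. It goes on decreasing exponentially in the number of rounds, because the memorizing part of the vote averages out.

The scope of these results is limited in three ways.

- The irrelevant hypotheses are independent and very numerous. The lower bound in (A2) is used in Lemma 7 and in (5.1). We have not treated polynomially many predictors, or the dependent hypotheses produced by trees.
- With negations of the irrelevant hypotheses, we need a small shrinkage factor. It is used only in Proposition 4, to prevent a later round from undoing an earlier one.
- The analysis ends at round $T$. It shows that a perfect fit need not bring the error of the nearest neighbor rule, but it makes no claim about the limit $t\to\infty$ for a fixed sample.

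## APPENDIX

PROOF OF LEMMA 4. We use exponential tilting, as in Bahadur and Ranga Rao (1960). Part (iii) is an estimate of the influence of one coordinate on a halfspace of small measure; compare Keller and Klein (2019).

Drop the index $t$ from $w$ and $S$. Let $\lambda\asymp\lambda_t$, and let $Q$ be the product law with means $\tanh\{\lambda w(i)\}$. The uniform law $P$ satisfies
$$dP/dQ=\exp[-I(\lambda)-\lambda\{S-m(\lambda)\}].\tag{A.1}$$
Under $Q$, the sum $S$ has mean $m(\lambda)$ and variance $v^2\asymp n\kappa_t$.

Put $\omega=\langle w^3\rangle/\kappa_t\le n^{2\varepsilon}$. The Berry–Esseen error is $O(\omega/v)$. Hence an interval of length $\ell\ge C\omega$ has $Q$-probability at most $C\ell/v$. Its probability is at least $c\ell/v$ if it lies within distance $v$ of the mean. These bounds remain true when one summand is omitted. By (A2),
$$\omega\ll1/\lambda,\qquad(\log n)/\lambda\ll v,\qquad\lambda v\le\sqrt n.$$
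Summing (A.1) over intervals of length $1/\lambda$ gives
$$P\{S\ge m(\lambda)\}\asymp e^{-I(\lambda)}/(\lambda v).\tag{A.2}$$

Take $\lambda=\lambda_t$. By (A.1), a candidate has $\lambda(S-m_t)>3\log n$ with probability at most $n^{-3}/p$. It has
$$-3\log n\le\lambda(S-m_t)\le-3\log n+1$$
with probability at least $cn^{5/2}/p$. There are $p$ independent candidates, and at most $2p$ in all. This proves (i). Part (ii) follows from (A.1) and $P(\xi_t=\xi)\le2p\,2^{-n}$.

For (iii), write
$$P(\xi_t=\xi,\ \chi_t=1)=2^{-n}\Psi\{S(\xi)\}.$$
The function $\Psi$ is nondecreasing and at most $2p$. This measure is thus a positive mixture of the restrictions of $P$ to the sets $\{S\ge x\}$. For each such set,
$$E[\xi(i)I\{S\ge x\}]=P\{\xi(i)=1,\ x\le S<x+2w(i)\}\ge0.$$

Let $m_t/2\le x\le2m_t$, and choose $\lambda$ with $m(\lambda)=x$. If $w(i)\ge C\omega$, then (A.1) and the interval bound show that the last probability is at least $ce^{-I(\lambda)}w(i)/v$. By (A.2), this is at least $cz_t(i)P(S\ge x)$.

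The other thresholds contribute little to $E\chi_t$. Those above $2m_t$ contribute at most
$$2pP(S\ge2m_t)\le2e^{-\lambda_tm_t}=p^{-2+o(1)}.$$
By (A.2), $P(S>m_t/2)\ge p^{-1/2}$. So those below $m_t/2$ contribute at most $\Psi(m_t/2)\le2p(1-p^{-1/2})^{p-1}$. The total is less than $1/p$, which proves (iii). □

PROOF OF LEMMA 6. Informative rounds do not move the chain, so all sums below are over noise rounds. We construct the coupling for a chain started at any round from any $x$ with $e^{|x|}\prec1$.

(i) Write $\xi_r=\sigma_r+(1-\sigma_r)J_r$. Here the $\sigma_r$ are independent fair signs. Given the past, $J_r$ is Bernoulli with mean $\tanh z_r$ and is independent of $\sigma_r$. Then $N\ge x+W$, where $W=\sum\alpha_r\sigma_r$.

The walk $W$ is sub-Gaussian with variance at most $2c_1\log n$. For small $c_1$, therefore, $\max|W|\le\varepsilon\log n$ except with probability $n^{-20}$, and the first 32 moments of $e^{\max|W|}$ are $\prec1$. The same holds for $B$. This gives the moment and lower tail bounds. It also gives $z_r\prec\rho$ outside the exceptional event.

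The martingale $\sum\alpha_r\{(1-\sigma_r)J_r-\tanh z_r\}$ has increments $\prec\rho$. Outside that event, its predictable quadratic variation is also $\prec\rho$. By Bernstein's inequality for martingales, it is $\prec\rho^{1/2}$, except with probability $O(n^{-20})$.

Embed $W$ in $B$ by Skorokhod's construction. The successive exit times are independent, with means $\alpha_r^2/\nu$ and exponential tails on that scale. Their partial sums differ from $\tau_r$ by $\prec\rho$. Thus $W$, viewed as a step function of $\tau$, differs from $B$ by $\prec\rho^{1/2}$, with the same order of exceptional probability.

Finally,
$$\alpha_r\tanh z_r=\tilde\theta_ke^{-N_r}(\tau_{r+1}-\tau_r)\{1+O(n^{-\delta})\}.$$
So the chain solves the integral equation of $\tilde N_k$, with a uniform error $O(n^{-\delta})$ in the forcing term. The drift decreases in $N$. Two solutions therefore differ by at most twice the uniform distance between their forcing terms. This gives the coupling. The bound $e^{|N|}\prec1$ follows from (3.1), with $e^x$ in place of $1$.

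(ii) Put $M(x)=E(w_t\mid N_{r+1}=x)$. Let $\tilde M(x)$ be the corresponding expectation for the diffusion. By (i), $M=\tilde M+O(n^{-\delta})$ and $\tilde M\ge n^{-C\varepsilon}$ whenever $e^{|x|}\prec1$.

By (3.1), the derivative of the diffusion with respect to its starting point is
$$\frac{e^x}{e^x+\int\tilde\theta_ke^{-B}}.$$
It lies in $(0,1]$, and is at least $n^{-C\varepsilon}$ with probability tending to one. Hence
$$-\tilde M\le\tilde M'\le-n^{-C\varepsilon}.$$

To transfer this to $M$, write it as a sum over paths:
$$M(x)=\sum_\xi\exp\Big\{A_t(k)-x-\sum_l\alpha_l\xi_l\Big\}\prod_l\frac{1+\xi_l\tanh z_l}2,$$
where $r<l<t$. For a fixed path, every $z_l$ is proportional to $e^{-x}$. The first two logarithmic derivatives of a summand are therefore
$$-1-Z\qquad\text{and}\qquad Z-\sum_lz_l^2\operatorname{sech}^2z_l,\qquad\text{where }Z=\sum_lz_l(\xi_l-\tanh z_l).$$
The variable $Z$ is a martingale sum. Since $T\prec\rho^{-2}$, the moment bounds in (i) give $E(\sum_lz_l^2)^2\prec1$. The Burkholder and Cauchy–Schwarz inequalities now give $|M''|\prec1$.

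Compare the difference quotients of $M$ and $\tilde M$ over intervals of length $n^{-\delta/2}$. It follows that
$$-\{1+o(1)\}M\le M'\le-n^{-C\varepsilon}\qquad\text{whenever }e^{|x|}\prec1.$$
Conditioning on the past at round $r$, we have
$$E\{w_t(\xi_r-\tanh z_r)\}=\tfrac12E\big[\operatorname{sech}^2z_r\,\{M(N_r+\alpha_r)-M(N_r-\alpha_r)\}\big].$$
By (i), values of $N_r$ outside the stated range contribute $O(n^{-4})$. Since $\alpha_r\ge c\rho$, both inequalities in (ii) follow. □

## REFERENCES

BAHADUR, R. R. and RANGA RAO, R. (1960). On deviations of the sample mean. *Ann. Math. Statist.* **31** 1015–1027.

BARTLETT, P. L. and TRASKIN, M. (2007). AdaBoost is consistent. *J. Mach. Learn. Res.* **8** 2347–2368.

BREIMAN, L. (1999). Prediction games and arcing algorithms. *Neural Comput.* **11** 1493–1517.

BREIMAN, L. (2001). Random forests. *Machine Learning* **45** 5–32.

BÜHLMANN, P. (2006). Boosting for high-dimensional linear models. *Ann. Statist.* **34** 559–583.

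CHINOT, G., KUCHELMEISTER, F., LÖFFLER, M. and VAN DE GEER, S. (2021). AdaBoost and robust one-bit compressed sensing. arXiv:2105.02083.

DERRIDA, B. (1981). Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* **24** 2613–2626.

DUFRESNE, D. (1990). The distribution of a perpetuity, with applications to risk theory and pension funding. *Scand. Actuar. J.* 39–79.

FÖLLMER, H. (1986). Time reversal on Wiener space. In *Stochastic Processes: Mathematics and Physics. Lecture Notes in Math.* **1158** 119–129. Springer, Berlin.

FREUND, Y. and SCHAPIRE, R. E. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. System Sci.* **55** 119–139.

HØGSGAARD, M. M. (2026). Tight generalization bound for AdaBoost. arXiv:2607.26838.

JIANG, W. (2002). On weak base hypotheses and their implications for boosting regression and classification. *Ann. Statist.* **30** 51–73.

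KELLER, N. and KLEIN, O. (2019). Biased halfspaces, noise sensitivity, and local Chernoff inequalities. *Discrete Analysis*.

KOLTCHINSKII, V. and PANCHENKO, D. (2005). Complexities of convex combinations and bounding the generalization error in classification. *Ann. Statist.* **33** 1455–1496.

LIANG, T. and SUR, P. (2022). A precise high-dimensional asymptotic theory for boosting and minimum-$\ell_1$-norm interpolated classifiers. *Ann. Statist.* **50** 1669–1695.

SCHAPIRE, R. E., FREUND, Y., BARTLETT, P. and LEE, W. S. (1998). Boosting the margin: a new explanation for the effectiveness of voting methods. *Ann. Statist.* **26** 1651–1686.

*Small steps or many trees? An exact theory of boosting in high dimensions* (2026). arXiv:2612.10720.

STOJANOVIC, S., DONHAUSER, K. and YANG, F. (2024). Tight bounds for maximum $\ell_1$-margin classifiers. In *International Conference on Algorithmic Learning Theory*.

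WYNER, A. J., OLSON, M., BLEICH, J. and MEASE, D. (2017). Explaining the success of AdaBoost and random forests as interpolating classifiers. *J. Mach. Learn. Res.* **18**(48) 1–33.

XU, Z., WANG, Y., FREI, S., VARDI, G. and HU, W. (2024). Benign overfitting and grokking in ReLU networks for XOR cluster data. In *International Conference on Learning Representations*.
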